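\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A controlled chemotaxis model with two-sidedly degenerate diffusion:
Weak solutions without regularization or fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof, under the original hypotheses, of the global
existence theorem of Chamoun, Saad, Sayah and Serhal for a volume-filling
chemotaxis system with degenerate diffusion and a bilinear control. It uses one
system of ordinary differential equations, one energy estimate and one passage
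to the limit. The diffusion is not regularized, and the pointwise bounds are
proved only for the limit. We also prove their uniqueness theorem as stated:
in a planar $\mathcal C^2$ domain, under their condition linking sensitivity and
diffusion, and for merely bounded initial data. Finally, the same method gives
an optimal control and, when the adjoint coefficients are dominated by the
square root of the diffusivity, a weak solution of the adjoint system.
\end{abstract}

\section{Introduction}

Cells that secrete a chemical signal and drift along its gradient tend to
aggregate, as in the model of Keller and Segel \cite{KS}. Since cells occupy
space, the drift should stop at a maximal density \cite{HP}, normalized here
to~$1$. One can steer such a population by adding or removing the chemical at a
rate proportional to its concentration.

Let $\Omega\subset\mathbb R^2$ be a bounded $\mathcal C^2$ domain with outer
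normal $\eta$, let $\Omega_c\subset\Omega$ be the control region, and put
$Q_T=(0,T)\times\Omega$. Chamoun, Saad, Sayah and Serhal \cite{CSSS} consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\partial_tN-\nabla\cdot(a(N)\nabla N)+\nabla\cdot(\chi(N)\nabla C)=0
 &&\text{in }Q_T,\\
&\partial_tC-\Delta C=\alpha N-\beta C+fC1_{\Omega_c}&&\text{in }Q_T,\\
&a(N)\nabla N\cdot\eta=\nabla C\cdot\eta=0&&\text{on }(0,T)\times\partial\Omega,\\
&N(0)=N_0,\quad C(0)=C_0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
Here $N$ is the cell density, $C$ is the concentration, $\alpha,\beta\ge0$, and
the control $f$ may change sign. Both $a$ and $\chi$ vanish at $0$ and at $1$.
The main theorem of \cite{CSSS}, on which its control theory rests, gives a
global weak solution for every bounded control.

For $f=0$, degeneracy at the maximal density was treated by Lauren\c cot and
Wrzosek \cite{LW}, and degeneracy at both ends by Bendahmane, Karlsen and Urbano
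\cite{BKU}. The usual proof replaces $a$ by $a+\varepsilon$, solves the
resulting quasilinear system, and lets $\varepsilon\to0$. The regularized system
is solved by Schauder's theorem in \cite{BKU,IMT}, and by Amann's theory in the
recent papers \cite{SY,Sh}. In \cite{CSSS}, following \cite{CST}, it is
discretized in time. This requires a fixed point at each step, a splitting of
$f$ by sign, a discrete maximum principle, translation estimates and two
successive limits. Finite volume schemes \cite{ABS} offer another construction,
based on a discrete maximum principle and on translation estimates in space and
time. For bilinear control with linear diffusion, see \cite{BGPR}.

All these constructions keep the approximate density in $[0,1]$. Our
simplification is to give this up. We set $a=1$ and $\chi=0$ \emph{outside}
$[0,1]$, change nothing inside, and apply a spectral Galerkin method directly to
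the degenerate system. Monotonicity identifies the limit, and a single test
function then shows that it lies in $[0,1]$. No solvability or regularity
theorem for parabolic equations is used in this proof.

The ingredients are classical. Galerkin approximation combined with monotonicity
for porous medium equations is in Lions \cite[Chapter~2]{Li}. The energy and the
convex chain rule are those of Alt and Luckhaus \cite{AL}. Projecting the
potential onto the Galerkin space is customary for the Cahn--Hilliard equation
\cite{EG}. Extending $\chi$ by zero and testing with truncations is the usual
way to confine the regularized solutions, as in \cite{IMT}. Our contribution is
to arrange these tools so that the intermediate problems disappear.

For uniqueness, \cite{CSSS} refers to the duality method of \cite{CST}, which
appears for this type of model in \cite{LW}. That method needs
$\nabla C\in L^2(0,T;L^\infty(\Omega))$, which can fail when $C_0$ is only
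bounded; the uniqueness theorems of \cite{SY,Sh} assume $C_0\in W^{2,p}(\Omega)$
with $p>2$ in the plane. To reach the statement of \cite{CSSS} we add an $L^1$
estimate near $t=0$. It uses Otto's doubling of the time variable \cite{Ot} and
a limit in the Lebesgue exponent in the spirit of Yudovich \cite{Yu}. This part
completes the known argument and is not a shortening of it.

\medskip\noindent The rest of the article is arranged in four sections.
\begin{itemize}
\item Section 2 contains the hypotheses, the two main statements and a chain rule.
\item Section 3 proves existence (Sections 3.1--3.3) and uniqueness (Section 3.4).
\item Section 4 treats the optimal control and, under additional bounds on the
state, the adjoint system.
\item Section 5 concludes.
\end{itemize}

\section{Preliminaries and Main results}

The hypotheses are those of \cite{CSSS}:
\begin{align}
&a\in\mathcal C^1[0,1],\quad a(0)=a(1)=0,\quad a>0\text{ on }(0,1),\label{Ha}\\
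&\chi\in\mathcal C^1[0,1],\quad \chi(0)=\chi(1)=0,\label{Hchi}\\
&f\in L^\infty(Q_T),\quad 0\le N_0\le1,\quad 0\le C_0\in L^\infty(\Omega).\label{Hd}
\end{align}
We write $V=H^1(\Omega)$, $\langle\cdot,\cdot\rangle$ for the pairing of $V'$
with $V$, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $r^\pm=\max(\pm r,0)$, and
\[
A(r)=\int_0^ra(\rho)\,d\rho,\qquad b=f1_{\Omega_c}-\beta,\qquad
\bar b=\|b\|_{L^\infty(Q_T)}.
\]
The flux $a(N)\nabla N$ means $\nabla A(N)$. Constants $K$ may change from line
to line, but never depend on time or on approximation parameters.

\begin{definition}\label{def}
A weak solution of \eqref{sys} is a pair $(N,C)$ with $0\le N\le1$, $C\ge0$,
\begin{gather*}
N\in\mathcal C_w([0,T];L^2(\Omega)),\qquad
C\in L^\infty(Q_T)\cap\mathcal C([0,T];L^2(\Omega)),\\
A(N),\,C\in L^2(0,T;V),\qquad \partial_tN,\,\partial_tC\in L^2(0,T;V'),
\end{gather*}
which equals $(N_0,C_0)$ at $t=0$ and satisfies, for all
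$\psi_1,\psi_2\in L^2(0,T;V)$,
\begin{align}
&\int_0^T\langle\partial_tN,\psi_1\rangle
+\iint_{Q_T}\big(\nabla A(N)-\chi(N)\nabla C\big)\cdot\nabla\psi_1=0,\label{wN}\\
&\int_0^T\langle\partial_tC,\psi_2\rangle+\iint_{Q_T}\nabla C\cdot\nabla\psi_2
=\iint_{Q_T}(\alpha N+bC)\psi_2.\label{wC}
\end{align}
\end{definition}

The following are Theorems 2.2 and 2.3 of \cite{CSSS}.

\begin{theorem}\label{ex}
Under \eqref{Ha}--\eqref{Hd}, problem \eqref{sys} has a weak solution.
\end{theorem}

\begin{theorem}\label{un}
Suppose in addition that, for some $K_0\ge0$,
\begin{equation}\label{Hu}
(\chi(r)-\chi(\rho))^2\le K_0(r-\rho)(A(r)-A(\rho))\qquad\text{for all }r,\rho\in[0,1].
\end{equation}
Then the weak solution is unique.
\end{theorem}

We use two standard facts about function spaces \cite{Li,Te}. First, an element
of $H^1(0,T;V')$ is weakly continuous in $L^2(\Omega)$ if it lies in
$L^\infty(0,T;L^2(\Omega))$, and strongly continuous if it lies in $L^2(0,T;V)$.
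Second, by the Aubin--Lions lemma, $L^2(0,T;X)\cap H^1(0,T;V')$ embeds compactly
in $L^2(0,T;Y)$ for $(X,Y)=(V,L^2(\Omega))$ and for $(X,Y)=(L^2(\Omega),V')$.
We also need a form of the chain rule of \cite{AL}.

\begin{lemma}\label{chain}
Let $u\in\mathcal C_w([0,T];L^2(\Omega))$ with $\partial_tu\in L^2(0,T;V')$.
Let $\Psi(x,r)$ be measurable in $x$, convex and $\mathcal C^1$ in $r$, with
$0\le\Psi\le K(1+r^2)$. If $z=\partial_r\Psi(\cdot,u)\in L^2(0,T;V)$, then
$I(t)=\int_\Omega\Psi(x,u(t))\,dx$ satisfies
\[
I(t_2)-I(t_1)=\int_{t_1}^{t_2}\langle\partial_tu,z\rangle\,dt
\qquad(0\le t_1<t_2\le T).
\]
\end{lemma}

\begin{proof}
Redefine $u(t)=u(t_1)$ for $t<t_1$. By convexity, $I$ is lower semicontinuous
and $I(t)-I(t-h)\le\langle u(t)-u(t-h),z(t)\rangle$ for a.e.\ $t\in(t_1,t_2)$.
Integrating and dividing by $h>0$ gives
\[
\frac1h\int_{t_2-h}^{t_2}I\,dt-I(t_1)\le
\int_{t_1}^{t_2}\Big\langle\frac1h\int_{t-h}^t\partial_tu,\;z(t)\Big\rangle dt.
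\]
The averages of $\partial_tu$ converge to $\partial_tu$ in $L^2(t_1,t_2;V')$, so
$h\to0$ yields the inequality ``$\le$''. Applying it to $t\mapsto u(T-t)$ yields
``$\ge$''.
\end{proof}

\section{Global existence and uniqueness of weak solutions}

Extend the coefficients to $\mathbb R$ by
\begin{equation}\label{ext}
a(r)=1,\qquad\chi(r)=0\qquad\text{for }r\notin[0,1].
\end{equation}
Then $\chi$ is bounded and Lipschitz, and $A$ is Lipschitz and strictly
increasing. Since $A(r)-r$ is bounded, the convex function $\Phi(r)=\int_0^rA$
satisfies $0\le\Phi(r)\le Kr^2$ and $r^2\le K(1+\Phi(r))$.

\subsection{Construction of approximate solutions}\label{s1}

Let $V_k$ be the span of the first $k$ eigenfunctions of the Neumann Laplacian.
The orthogonal projection $P_k$ onto $V_k$ is the same in $L^2(\Omega)$ and in
$V$, and it tends strongly to the identity in both spaces. We seek
$N_k(t),C_k(t)\in V_k$, starting from $P_kN_0$ and $P_kC_0$, such that for all
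$\psi_1,\psi_2\in V_k$
\begin{equation}\label{gal}
\begin{aligned}
&\int_\Omega\partial_tN_k\,\psi_1
+\int_\Omega\big(\nabla w_k-\chi(N_k)\nabla C_k\big)\cdot\nabla\psi_1=0,
\qquad w_k:=P_kA(N_k),\\
&\int_\Omega\partial_tC_k\,\psi_2+\int_\Omega\nabla C_k\cdot\nabla\psi_2
=\int_\Omega(\alpha N_k+bC_k)\psi_2.
\end{aligned}
\end{equation}
This is an ordinary differential system, locally Lipschitz in the unknowns and
bounded and measurable in $t$. It therefore has a local solution.

Since $\partial_tN_k\in V_k$, we have
$\int_\Omega\partial_tN_k\,w_k=\int_\Omega\partial_tN_k\,A(N_k)
=\frac d{dt}\int_\Omega\Phi(N_k)$. Take $\psi_1=w_k$ and $\psi_2=\Lambda C_k$,
where $\Lambda=1+\sup\chi^2$. By Young's inequality, the energy
$E_k=\int_\Omega\big(\Phi(N_k)+\frac\Lambda2C_k^2\big)$ obeys
\begin{equation}\label{en}
E_k'+\tfrac12\|\nabla w_k\|_2^2+\|\nabla C_k\|_2^2
\le\Lambda\int_\Omega(\alpha N_k+bC_k)C_k\le K(1+E_k).
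\end{equation}
As $E_k(0)\le K$, Gronwall's lemma shows that the solution exists on $[0,T]$,
that $N_k$, $A(N_k)$, $C_k$ are bounded in $L^\infty(0,T;L^2(\Omega))$, and that
$w_k$, $C_k$ are bounded in $L^2(0,T;V)$. Testing \eqref{gal} with $P_k\psi$,
$\psi\in V$, then bounds $\partial_tN_k$ and $\partial_tC_k$ in $L^2(0,T;V')$.

\subsection{Passage to the limit}\label{s2}

Along a subsequence, $(N_k,C_k,w_k)$ converges to some $(N,C,w)$, weakly or
weakly-$*$ in the spaces just listed. By the Aubin--Lions lemma, $N_k\to N$
strongly in $L^2(0,T;V')$ and $C_k\to C$ strongly in $L^2(Q_T)$. Since $P_k$ is
self-adjoint and $P_kN_k=N_k$,
\begin{multline}\label{key}
\iint_{Q_T}(N_k-N)\big(A(N_k)-A(N)\big)\\
=\int_0^T\langle N_k-N,w_k\rangle+\iint_{Q_T}(P_kN-N)A(N_k)
-\iint_{Q_T}(N_k-N)A(N).
\end{multline}
Each of the first two terms on the right pairs a sequence tending strongly to
zero with a bounded one. The third tends to zero by weak convergence. Hence the
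nonnegative integrand on the left tends to zero in $L^1(Q_T)$, and almost
everywhere along a subsequence. Because $A$ is strictly increasing, $N_k\to N$
almost everywhere.

It follows that $A(N_k)\rightharpoonup A(N)$ in $L^2(Q_T)$. The identity
$\iint w_k\psi=\iint A(N_k)P_k\psi$ then gives $A(N)=w\in L^2(0,T;V)$. By
dominated convergence, $\chi(N_k)\nabla\psi_1\to\chi(N)\nabla\psi_1$ in
$L^2(Q_T)$. We may thus let $k\to\infty$ in \eqref{gal} for
$\psi_1,\psi_2\in L^2(0,T;V_j)$ with $j$ fixed, and density gives
\eqref{wN}--\eqref{wC}. The initial values are preserved by weak convergence in
$H^1(0,T;V')$. The required continuity in time follows from the facts recalled
in Section~2.

\subsection{Confinement of the limit}\label{s3}

Let $\Psi(r)=\frac12\operatorname{dist}(r,[0,1])^2$. Because $a=1$ outside
$[0,1]$,
\[
z:=\Psi'(N)=\big(A(N)-A(1)\big)^+-A(N)^-\in L^2(0,T;V),\qquad
\nabla z=1_{\{N\notin[0,1]\}}\nabla A(N).
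\]
Because $\chi=0$ outside $[0,1]$, we have $\chi(N)\nabla z=0$. Lemma~\ref{chain}
and \eqref{wN} give
\[
\int_\Omega\Psi(N(t))+\int_0^t\|\nabla z\|_2^2=\int_\Omega\Psi(N_0)=0.
\]
Hence $0\le N\le1$, and $(N,C)$ solves the equations with the original
coefficients.

Let $M(t)$ solve $M'=\alpha+\bar bM$ with $M(0)=\|C_0\|_\infty$. Both $v=C$ and
$v=M-C$ are weak solutions of a Neumann problem $\partial_tv-\Delta v=bv+g$ with
$g\ge0$ and $v(0)\ge0$. Testing with $-v^-$ gives
$\frac d{dt}\|v^-\|_2^2\le2\bar b\|v^-\|_2^2$, so $v^-=0$. Thus $0\le C\le M(T)$,
and Theorem~\ref{ex} is proved.\qed

\subsection{Uniqueness of the weak solution}

In this subsection only, we use estimates for the linear Neumann heat semigroup
on a bounded $\mathcal C^2$ domain. It is contractive on every $L^p(\Omega)$,
and for $0<t\le T$ and $1<p<\infty$,
\begin{gather}
\|\Delta e^{t\Delta}v\|_2\le t^{-1}\|v\|_2,\qquad
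\|\nabla e^{t\Delta}v\|_\infty\le Kt^{-1/2}\|v\|_\infty,\label{h1}\\
\|\mathcal Sg\|_{L^2(0,t;W^{2,p})}\le K_p\|g\|_{L^2(0,t;L^p)},\qquad
\text{where }\mathcal Sg(t)=\int_0^te^{(t-s)\Delta}g(s)\,ds.\label{h2}
\end{gather}
The first bound follows from the spectral theorem. For the second see
\cite[Section~3.1]{Lu}, and for the maximal regularity estimate \eqref{h2}
see \cite{HiP}.

Let $(N_i,C_i)$, $i=1,2$, be weak solutions with the same data, and set
\[
n=N_1-N_2,\qquad c=C_1-C_2,\qquad y(t)=\sup_{s\le t}\|n(s)\|_1.
\]
We have $C_i=e^{t\Delta}C_0+\mathcal S(\alpha N_i+bC_i)$, with a bounded source.
So $C_i\in L^2_{\rm loc}((0,T];H^2(\Omega))$, $\nabla C_i\cdot\eta=0$, and
\begin{equation}\label{Ci}
\|\nabla C_i(t)\|_\infty^2\le\frac Kt,\qquad
\int_{t/2}^t\|\Delta C_i\|_2\,ds\le K.
\end{equation}
Likewise $c=\mathcal S(\alpha n+bc)$, and $\|n\|_p\le y^{1/p}$ because $|n|\le1$.
Gronwall's lemma and \eqref{h2} give
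\begin{equation}\label{cp}
\|c(t)\|_p\le Ky(t)^{1/p},\qquad
\|c\|_{L^2(0,t;W^{2,p})}\le K_p\,t^{1/2}y(t)^{1/p}.
\end{equation}
The singularity $1/t$ in \eqref{Ci} is not integrable. The next proposition
compensates for it.

\begin{proposition}\label{flat}
Under \eqref{Hu}, $y(t)=O(t^m)$ as $t\to0$, for every $m>0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{un}]
By \eqref{wN}, $n(t)$ has mean zero. Let $\phi\in H^1(0,T;V)$ be the mean-zero
solution of the Neumann problem $-\Delta\phi=n$, and put
$Y=\|\nabla\phi\|_2^2+\|c\|_2^2$. Testing the equations for $n$ and $c$ with
$\phi$ and $c$ gives
\begin{multline*}
\tfrac12Y'+\int_\Omega n\big(A(N_1)-A(N_2)\big)+\|\nabla c\|_2^2\\
=\int_\Omega\big(\chi(N_1)-\chi(N_2)\big)\nabla C_1\cdot\nabla\phi
+\int_\Omega\big(\chi(N_2)+\alpha\big)\nabla c\cdot\nabla\phi+\int_\Omega bc^2.
\end{multline*}
By \eqref{Hu}, Young's inequality and \eqref{Ci}, there is a constant $K_1$ with
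\[
Y'\le K\big(1+\|\nabla C_1\|_\infty^2\big)Y\le K_1Y/t.
\]
So $t^{-K_1}Y(t)$ is nonincreasing on $(0,T]$. Poincar\'e's inequality and
\eqref{cp} give $Y\le Ky$, so $t^{-K_1}Y(t)\to0$ as $t\to0$ by
Proposition~\ref{flat}. Hence $Y=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{flat}]
In the first two steps, $(N,C)$ is either of the two solutions.

\smallskip\noindent\emph{Step 1: $N\in\mathcal C([0,T];L^1(\Omega))$.}
By Lemma~\ref{chain}, $\int_\Omega\Phi(N(t))$ is continuous in $t$. Since $N$ is
weakly continuous,
\[
\int_\Omega\Big(\Phi(N(t))-\Phi(N(s))-A(N(s))\big(N(t)-N(s)\big)\Big)\to0
\qquad\text{as }t\to s.
\]
As $\Phi$ is strictly convex on the compact interval $[0,1]$, this forces
$N(t)\to N(s)$ in measure, hence in $L^1(\Omega)$.

\smallskip\noindent\emph{Step 2: a bound for $\nabla\chi(N)$.}
For $g\in\mathcal C[0,1]$ and $\varepsilon>0$, put
$[g]_\varepsilon(r)=\int_0^r\frac{ga}{a+\varepsilon}$. This is a $\mathcal C^1$
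function of $A(r)$, and
\[
\nabla[g]_\varepsilon(N)=\frac{g(N)}{a(N)+\varepsilon}\nabla A(N).
\]
Test \eqref{wN} with $[1]_\varepsilon(N)$. The function
$\int_0^r[1]_\varepsilon$ is convex and lies between $0$ and $1$ on $[0,1]$.
Therefore Lemma~\ref{chain}, an integration by parts and \eqref{Ci} give
\[
\int_{t/2}^t\!\int_\Omega\frac{|\nabla A(N)|^2}{a(N)+\varepsilon}
\le|\Omega|+\int_{t/2}^t\!\int_\Omega\nabla C\cdot\nabla[\chi]_\varepsilon(N)
=|\Omega|-\int_{t/2}^t\!\int_\Omega[\chi]_\varepsilon(N)\,\Delta C\le K.
\]
Letting $\rho\to r$ in \eqref{Hu} shows that $(\chi')^2\le K_0a$, so
$|\nabla[\chi']_\varepsilon(N)|^2$ is at most $K_0$ times the integrand on the
left. Since $[\chi']_\varepsilon\to\chi$ uniformly on $[0,1]$, we obtain
\begin{equation}\label{gchi}
\int_{t/2}^t\|\nabla\chi(N)\|_2^2\,ds\le K\qquad(0<t\le T).
\end{equation}

\smallskip\noindent\emph{Step 3: an $L^1$ inequality.}
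Evaluate $(N_1,C_1)$ at time $t$ and $(N_2,C_2)$ at time $s$. Put
$U=A(N_1)-A(N_2)$ and
\[
H_\delta(r)=\max\big(-1,\min(1,r/\delta)\big),\qquad
\Psi_\delta(r,\rho)=\int_\rho^rH_\delta\big(A(\xi)-A(\rho)\big)\,d\xi.
\]
Apply Lemma~\ref{chain} in $t$ for a.e.\ fixed $s$, and in $s$ for a.e.\ fixed
$t$. Adding the results and using \eqref{wN},
\begin{multline*}
\partial_t\int_\Omega\Psi_\delta(N_1,N_2)+\partial_s\int_\Omega\Psi_\delta(N_2,N_1)\\
=\int_\Omega H_\delta'(U)\Big(\big(\chi(N_1)-\chi(N_2)\big)\nabla C_1\cdot\nabla U
-|\nabla U|^2\Big)
+\int_\Omega\chi(N_2)\nabla(C_1-C_2)\cdot\nabla H_\delta(U).
\end{multline*}
By \eqref{Hu}, $(\chi(N_1)-\chi(N_2))^2\le K_0|U|$. The first integral on the
right is thus at most $\frac{K_0}4\int_{\{0<|U|<\delta\}}|\nabla C_1|^2$, which
tends to zero in $L^1((0,T)^2)$ as $\delta\to0$. After an integration by parts,
justified by \eqref{gchi}, the second is at most
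\[
R(t,s)=\|\nabla\chi(N_2(s))\|_2\,\|\nabla C_1(t)-\nabla C_2(s)\|_2
+\sup|\chi|\;\|\Delta C_1(t)-\Delta C_2(s)\|_1.
\]
Since $\Psi_\delta(r,\rho)\to|r-\rho|$ boundedly on $[0,1]^2$, we get
$(\partial_t+\partial_s)\|N_1(t)-N_2(s)\|_1\le R$ in $\mathcal D'((0,T)^2)$.
Test this with $\zeta(t)\omega_h(t-s)$, where
$0\le\zeta\in\mathcal C_c^\infty(0,T)$ and $\omega_h\ge0$ is a mollifier. Let
$h\to0$, using the continuity of translations in $L^2$. In the plane,
$W^{2,p}(\Omega)\subset V$ for every $p>1$, so
\[
\frac d{dt}\|n\|_1\le R(t,t)\le
K_p\big(1+\|\nabla\chi(N_2)\|_2\big)\|c\|_{W^{2,p}}\qquad\text{in }\mathcal D'(0,T).
\]

\smallskip\noindent\emph{Step 4: conclusion.}
Integrate over $(t/2,t)$. By \eqref{gchi} and \eqref{cp},
\[
\|n(t)\|_1-\|n(t/2)\|_1\le K_p\,t^{1/2}y(t)^{1/p}.
\]
Sum this inequality over $t,t/2,t/4,\dots$, noting that $\|n(s)\|_1\to0$ as
$s\to0$ by Step~1. Since $y$ is nondecreasing, we find
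$y(t)\le K_pt^{1/2}y(t)^{1/p}$, that is, $y(t)\le(K_pt^{1/2})^{p/(p-1)}$. It
remains to choose $p$ close enough to $1$.
\end{proof}

\section{Optimal control problem}

Fix $N_d,C_d\in L^2(Q_T)$, weights $\gamma_N,\gamma_C,\gamma_f\ge0$ and real
numbers $f_{\min}\le f_{\max}$. The problem of \cite{CSSS} is to minimize
\[
J(N,C,f)=\frac{\gamma_N}2\iint_{Q_T}|N-N_d|^2+\frac{\gamma_C}2\iint_{Q_T}|C-C_d|^2
+\frac{\gamma_f}2\int_0^T\!\!\int_{\Omega_c}f^2
\]
over measurable controls $f_{\min}\le f\le f_{\max}$ and corresponding weak
solutions $(N,C)$.

\subsection{Existence of an optimal control}

\begin{theorem}
Under \eqref{Ha}--\eqref{Hd}, the infimum of $J$ is attained.
\end{theorem}

\begin{proof}
By Theorem~\ref{ex} there is a minimizing sequence $(N_k,C_k,f_k)$. We may assume
that $f_k$ converges weakly-$*$ in $L^\infty(Q_T)$ to an admissible control $f$.
By Lemma~\ref{chain}, estimate \eqref{en} holds with $w_k=A(N_k)$, uniformly in
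$k$. Section~\ref{s2} now applies with $P_k$ replaced by the identity. The only
new term is $f_kC_k$, which tends weakly to $fC$ because $C_k\to C$ strongly in
$L^2(Q_T)$. By Section~\ref{s3} the limit is a weak solution. It is optimal
because $J$ is weakly lower semicontinuous.
\end{proof}

\subsection{Weak solution of the adjoint problem}

Fix a weak solution $(N,C)$. In the reversed time $s=T-t$, the adjoint system
derived formally in \cite{CSSS} is
\begin{equation}\label{adj}
\begin{aligned}
&\partial_s\tilde p-\nabla\cdot(a(N)\nabla\tilde p)
+\big(\nabla a(N)-\chi'(N)\nabla C\big)\cdot\nabla\tilde p=\alpha\tilde q+g_1,\\
&\partial_s\tilde q-\Delta\tilde q+\nabla\cdot(\chi(N)\nabla\tilde p)=b\tilde q+g_2,
\end{aligned}
\end{equation}
with no-flux boundary conditions and zero initial data. Here
$g_1=\gamma_N(N-N_d)$ and $g_2=\gamma_C(C-C_d)$. Put $\sigma=\sqrt{a(N)}$. We
assume that, for some $2<p<\infty$,
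\begin{equation}\label{Hadj}
\begin{gathered}
a(N)\in L^2(0,T;V),\qquad \chi(N)=m\sigma,\qquad
\nabla a(N)-\chi'(N)\nabla C=\sigma B,\\
\text{with }m\in L^\infty(Q_T)\text{ and }B\in L^p(0,T;L^\infty(\Omega)^2).
\end{gathered}
\end{equation}

Let $\mathcal G$ be the closure in $L^2(Q_T)^3$ of the linear space
$\{(v,\sigma\nabla v):v\in L^2(0,T;V)\}$. If $(v,\xi)\in\mathcal G$, then $\xi=0$
on $\{\sigma=0\}$ and $\sigma\xi=\nabla(a(N)v)-v\nabla a(N)$ in distributions,
since both properties pass to the closure. So $v$ determines $\xi$, and we write
$\xi=\sigma\nabla v$. This is the ordinary product on any open set where $\sigma$
has a positive lower bound.

\begin{theorem}\label{thadj}
Under \eqref{Hadj} there exist $\tilde p,\tilde q\in L^\infty(0,T;L^2(\Omega))$,
vanishing at $s=0$, with
\[
(\tilde p,\sigma\nabla\tilde p)\in\mathcal G,\quad \tilde q\in L^2(0,T;V),\quad
\partial_s\tilde p\in L^{\frac{2p}{p+2}}(0,T;V'),\quad
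\partial_s\tilde q\in L^2(0,T;V'),
\]
which solve \eqref{adj} in the following sense: for a.e.\ $s$ and all
$\varphi_1,\varphi_2\in V$,
\begin{equation}\label{wadj}
\begin{aligned}
&\langle\partial_s\tilde p,\varphi_1\rangle
+\int_\Omega\sigma\nabla\tilde p\cdot(\sigma\nabla\varphi_1+B\varphi_1)
=\int_\Omega(\alpha\tilde q+g_1)\varphi_1,\\
&\langle\partial_s\tilde q,\varphi_2\rangle
+\int_\Omega(\nabla\tilde q-m\,\sigma\nabla\tilde p)\cdot\nabla\varphi_2
=\int_\Omega(b\tilde q+g_2)\varphi_2.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Posed in $V_k$, system \eqref{wadj} is a linear differential system with
integrable coefficients. Let $(\tilde p_k,\tilde q_k)$ be its solution with zero
initial data. Choose $\delta>0$ with $\delta m^2\le\frac12$, and test with
$\tilde p_k$ and $\delta\tilde q_k$. For
$Z=\|\tilde p_k\|_2^2+\delta\|\tilde q_k\|_2^2$, Young's inequality gives
\[
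Z'+\|\sigma\nabla\tilde p_k\|_2^2+\delta\|\nabla\tilde q_k\|_2^2
\le K\big(1+\|B\|_\infty^2\big)Z+K\big(\|g_1\|_2^2+\|g_2\|_2^2\big).
\]
By Gronwall's lemma, $Z$ is bounded, and $\sigma\nabla\tilde p_k$ and
$\nabla\tilde q_k$ are bounded in $L^2(Q_T)$. Testing with $P_k\varphi$ and using
H\"older's inequality in time bounds the time derivatives in the stated spaces,
which are reflexive. The equations are linear in all these quantities, and
$\mathcal G$ is weakly closed. Hence a weak limit of a subsequence is a solution.
\end{proof}

\begin{remark}\rm
Theorems 4.3 and 4.6 of \cite{CSSS} assume $a'\le\kappa a$. Imposed on all of
$[0,1]$, this contradicts \eqref{Ha}, because $a(0)=0$ then forces $a\equiv0$.
The proofs given there use four properties:
\[
|a'(N)|\le\kappa a(N)\text{ in }Q_T,\quad
\chi=\mu a\text{ with }\mu\in\mathcal C^1,\quad
\sigma\nabla N\in L^\infty(Q_T),\quad \nabla C\in L^p(0,T;L^\infty(\Omega)).
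\]
The last is an additional assumption when $C_0$ is only bounded. Together they
give $|\nabla a(N)|+|\chi(N)|+|\chi'(N)|\le K\sigma$ and imply \eqref{Hadj}.
Theorem~\ref{thadj} covers this reading of the hypotheses, and we claim nothing
under a weaker one. It places no condition on the zero set of $a(N)$, so the
second, weaker notion of adjoint solution in \cite{CSSS} is not needed here.
\end{remark}

\section{Conclusion}

Existence for \eqref{sys} follows from the extension \eqref{ext}, the energy
estimate \eqref{en} and the identity \eqref{key}. The control enters only as a
bounded coefficient, so its sign plays no role. Sections 3.1--3.3 apply unchanged
to bounded Lipschitz domains in any dimension. The uniqueness proof for bounded
data does use the planar embedding $W^{2,p}\subset H^1$ for $p$ near $1$, and the
adjoint result remains conditional on \eqref{Hadj}.

\end{document}
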